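# A PREDICTOR-CORRECTOR INTERIOR-POINT ALGORITHM FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS WITH SIGN-AVERAGED COMPLEXITY LOGARITHMIC IN THE HANDICAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds of *interior-point algorithms* (IPAs) for the *linear complementarity problem* (LCP) with a $P_*(\kappa)$-matrix grow like a power of $\kappa$, which may be exponential in the input size. Darvay, Illés, Povh, and Rigó [*SIAM J. Optim.*, 30 (2020), pp. 2628–2658] asked whether $\kappa$ can be replaced by $\log\kappa$. We achieve this on average, for a predictor-corrector IPA whose predictor has order $O(\log(n+\kappa))$. Fix any $P_*(\kappa)$-matrix $M$ of order $n$ and any vector $q$, and consider the problems with data $(DMD,Dq)$, where $D$ is diagonal with entries $\pm1$. All of them have the same handicap. Averaged over the strictly feasible ones, the algorithm needs $O(n\log(n+\kappa)+\log(\mu^0/\epsilon))$ iterations to go from a well-centered point with parameter $\mu^0$ to complementarity gap $\epsilon$. A version that needs no starting point, followed by one linear program, solves integer instances of bit size $L$ or detects unsolvability in $O(n^2L)$ iterations, averaged over all $2^n$ sign changes. No nondegeneracy is assumed. The proof places all the central paths on one algebraic curve and charges failed steps to complex points of this curve. For sufficient $Z$-matrices and a well-centered start, we prove a bound logarithmic in $\kappa$ without averaging. For the test problems with Csizmadia's matrix we obtain $O(n\log(n/\epsilon))$ iterations.

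**Key words.** predictor-corrector interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, handicap, average-case complexity, central curve

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction.

### 1.1. The linear complementarity problem and its sign changes.

Let $n\ge2$, $M\in\mathbb R^{n\times n}$, and $q\in\mathbb R^n$. The linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{LCP}$$

Products, quotients, and functions of vectors are taken coordinatewise. We write $e$ for the all-one vector, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ for the Euclidean and spectral norms.

For $\sigma\in\{-1,1\}^n$ let $D_\sigma=\operatorname{diag}(\sigma)$, and let $\mathrm{LCP}_\sigma$ be the problem with data $(D_\sigma MD_\sigma,D_\sigma q)$. It arises from (LCP) by reversing the inequalities $x_i,s_i\ge0$ whenever $\sigma_i=-1$. In linear programming (LP), this reverses some of the constraints. In the LCP model of discounted games with two actions per state [13], it hands some of the states to the other player.

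### 1.2. Motivation.

Interior-point algorithms (IPAs) solve LCPs with sufficient matrices, but their iteration bounds contain a power of the *handicap* of $M$. The handicap can be very large. Csizmadia's matrix, which has $1$ on the diagonal, $-1$ below it, and $0$ above it, has handicap $2^{2n-8}-\frac14$ for $n\ge4$ [8, 11].

Darvay, Illés, Povh, and Rigó [7] observed that an implemented variant of their corrector-predictor IPA solves an LCP with this matrix and $n=500$ in 153 iterations. Their theoretical bound for this instance exceeds $2^{992}$. They asked whether an analysis with $\log\kappa$ in place of $\kappa$ is possible, where $\kappa$ is an upper bound on the handicap.

A worst-case bound of this kind would give a polynomial algorithm for all sufficient LCPs, which is a major open problem. The experiment also raises a question about typical behavior: does a large handicap usually make the central path hard to follow, or only exceptionally? The family $(\mathrm{LCP}_\sigma)$ isolates this question. Its members have the same handicap, principal minors, and singular values, so averaging over it cannot improve any of these quantities.

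### 1.3. Related work.

Kojima et al. [15] introduced $P_*(\kappa)$-matrices and proved an iteration bound that is linear in $\kappa$. Later algorithms, including that of [7], kept this dependence. Recently Ma, Végh, and Vladu [17] showed that
$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
iterations reduce the gap by a constant factor. They also point to logarithmic dependence as a goal. E.-Nagy and Végh [12] proved that a rational sufficient matrix of bit size $L$ has handicap at most $2^{O(L)}$, confirming a conjecture from [8]. They also replaced the handicap by its best value under diagonal rescaling. That value can still be exponential, and it too is invariant under sign changes.

Averaging over sign changes is a classical model for pivot algorithms [1, 2, 22]. In particular, Todd [22] proved under nondegeneracy assumptions that the lexicographic Lemke algorithm makes $O(n^2)$ pivots on average. Polynomial average behavior of *some* algorithm in this model is therefore not new; our subject is interior-point methods.

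For LP, Dedieu, Malajovich, and Shub [10] bounded the average total curvature of the central path by treating the paths of all sign patterns as one algebraic curve. De Loera, Sturmfels, and Vinzant [9] determined the degree and arithmetic genus of this *central curve*. We take this viewpoint from them. Their results concern geometry and do not bound iteration numbers. Expected iteration bounds for LP with Gaussian data appear in [4]. The use of critical values to estimate the cost of path following goes back to work on polynomial root finding by Smale [21]; see also Kim, Martens, and Sutherland [14].

Our algorithm is built from known devices: higher-order predictors [16, 18], logarithmic variables [20], a regularized path [25], and the form of the Newton step used in [17].

### 1.4. Our contribution.

We prove the following for one predictor-corrector (PC) IPA. Here $M$ is any $P_*(\kappa)$-matrix, $\kappa$ is known, and $q$ is arbitrary.

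1. From well-centered starting points with parameter $\mu^0$, the number of iterations needed to reach gap $\epsilon$, averaged over the strictly feasible problems $\mathrm{LCP}_\sigma$, is
$$O\Big(n\log(n+\kappa)+\log\frac{\mu^0}{\epsilon}\Big)$$
(Theorem 5.11). Infeasible problems do not dilute this average, and the accuracy term is multiplied by neither $n$ nor $\kappa$.

2. Without starting points, a similar bound with $n^2$ in place of $n$ holds on average over all $2^n$ problems (Theorem 5.12). For integer data this gives $O(n^2L)$ iterations, whatever the handicap is (Corollary 5.13).

3. If $M$ is also a $Z$-matrix, as Csizmadia's matrix is, then $O(n\log((n+\kappa)\mu^0/\epsilon))$ iterations suffice from a well-centered start, without averaging (Theorem 6.2).

To our knowledge, the first two are the first iteration bounds for an IPA that are logarithmic in the handicap and apply to the sign changes of every sufficient matrix. They answer the question of [7] on average, and for a higher-order algorithm rather than the first-order algorithm of [7]. We make no worst-case claim for general sufficient matrices. We count operations in exact real arithmetic, including exponentials, and one iteration costs a polynomial in $n$ and $\log(2+\kappa)$.

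The proof of the first result rests on three facts. First, for a positive parameter all *complex* solutions of the central path equations are real, so the central paths of the strictly feasible problems are all the sheets of one algebraic curve. Second, the curve has only $O(n)$ exceptional points per sheet, and a failed step can be charged to a nearby exceptional point. Third, each such point is charged a bounded number of times for each dyadic step length. The handicap affects this count only through the number of possible step lengths, which is logarithmic.

Section 2 describes the central paths. Sections 3 and 4 give the search directions and the algorithm, and section 5 contains the analysis. Section 6 treats $Z$-matrices and gives a lower bound for methods with straight steps. Section 7 concludes.

## 2. LCPs with $P_*(\kappa)$-matrices.

### 2.1. $P_*(\kappa)$-matrices.

DEFINITION 2.1 (Kojima et al. [15]). *Let $\kappa\ge0$. The matrix $M$ belongs to $P_*(\kappa)$ if*
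$$\sum_{i=1}^n u_i(Mu)_i+4\kappa\sum_{i=1}^n\max\{0,u_i(Mu)_i\}\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{2.1}$$
*The least such $\kappa$ is the handicap of $M$.*

The matrices of finite handicap are exactly the sufficient matrices [23]. From now on $M\in P_*(\kappa)$. By (2.1), the class $P_*(\kappa)$ is preserved by adding a nonnegative diagonal matrix, and by the map $M\mapsto DMD$ for any real diagonal $D$.

We use the following standard facts [6, 15]; for the last one see also [7, Theorem 2.4].

- If $D$ is positive diagonal, then $M+D$ is a $P$-matrix, that is, its principal minors are positive.
- Every LCP with a $P$-matrix is *strictly feasible*: there are $x,s>0$ with $s=Mx+q$.
- If an LCP with a $P_*(\kappa)$-matrix is strictly feasible, then for every $w>0$ it has exactly one strictly feasible pair with $xs=w$.

### 2.2. The central paths.

Fix $\eta\ge0$. For $z\in\mathbb C\setminus\{0\}$ put $M_z=M+\eta zI$, and consider the equation
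$$x(M_zx+q)=ze. \tag{2.2}$$
Suppose that $\eta>0$ or that (LCP) is strictly feasible. Then (2.2) has a unique positive solution $x(\mu)$ for each $z=\mu>0$. For $\eta=0$ this is the usual central path. The case $\eta>0$ will be used when no starting point is available.

Define
$$W(x,z)=I+z^{-1}XM_zX,\qquad G(x,z)=W(x,z)^{-1},\qquad g(x,z)=G(x,z)(e-\eta x^2).$$
At a solution of (2.2), the Jacobian of the left-hand side with respect to $x$ is $zWX^{-1}$. For a holomorphic function $x(z)$ with nonzero coordinates,
$$X\frac{d}{dz}\Big(M_zx+q-\frac{ze}{x}\Big)=W\,\frac{zx'}{x}-(e-\eta x^2).$$
Hence, where $W$ is nonsingular, holomorphic solutions of (2.2) satisfy
$$zx'=x\,g(x,z). \tag{2.3}$$
Conversely, a solution of (2.3) that satisfies (2.2) at one point satisfies it throughout.

LEMMA 2.2. *If $x\in\mathbb R^n$ and $\mu>0$, then $W(x,\mu)$ is nonsingular and $\|G(x,\mu)\|\le\sqrt{1+2\kappa}$.*

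*Proof.* We have $W-I\in P_*(\kappa)$. Let $v=(W-I)u$ and $b=u+v=Wu$. Since $u_iv_i\le b_i^2/4$, inequality (2.1) gives $u^Tv\ge-\kappa\|b\|^2$. Thus $\|u\|^2\le\|b\|^2-2u^Tv\le(1+2\kappa)\|b\|^2$. ∎

In particular, $x(\mu)$ is real analytic in $\mu$.

LEMMA 2.3. *Let $\eta=0$, and let (LCP) be strictly feasible. For all $\mu,\nu>0$ and all $i$,*
$$\frac{x_i(\mu)}{x_i(\nu)}\le n(1+4\kappa)\frac{\mu+\nu}{\nu}.$$

*Proof.* For $u=x(\mu)-x(\nu)$ we have
$$u_j(Mu)_j=\mu+\nu-\nu\frac{x_j(\mu)}{x_j(\nu)}-\mu\frac{x_j(\nu)}{x_j(\mu)}\le\mu+\nu.$$
Now (2.1) gives $\nu\sum_jx_j(\mu)/x_j(\nu)\le n(1+4\kappa)(\mu+\nu)$. ∎

If $\eta=0$, let $\mathcal S$ be the set of those $\sigma$ for which $\mathrm{LCP}_\sigma$ is strictly feasible, and assume $\mathcal S\neq\emptyset$. If $\eta>0$, let $\mathcal S=\{-1,1\}^n$. Put $B=|\mathcal S|$.

For $\sigma\in\mathcal S$, let $x^\sigma(\mu)$ be the path of $\mathrm{LCP}_\sigma$ multiplied by $D_\sigma$. It is the unique real solution of (2.2) at $z=\mu$ with sign vector $\sigma$. The quantities $W,G,g$ of $\mathrm{LCP}_\sigma$ at $(x,z)$ equal those of (LCP) at $(D_\sigma x,z)$.

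The next lemma parallels Varchenko's reality theorem for hyperplane arrangements [24].

LEMMA 2.4. *For $z=\mu>0$, the complex solutions of (2.2) are exactly the $B$ points $x^\sigma(\mu)$, $\sigma\in\mathcal S$.*

*Proof.* Taking imaginary parts in $M_\mu x+q=\mu e/x$ gives
$$\big(M_\mu+\mu\operatorname{diag}(|x|^{-2})\big)\operatorname{Im}x=0.$$
The matrix is a $P$-matrix, so $x$ is real. The vectors $x$ and $M_\mu x+q$ have the same sign vector $\sigma$. Hence $\sigma\in\mathcal S$ and $x=x^\sigma(\mu)$. ∎

## 3. Determining the search directions.

Until subsection 5.4 we consider a single problem that has a path $x(\mu)$. For $0<\tau<1$ define
$$\mathcal N(\tau,\mu)=\Big\{x>0:\ \Big\|\frac{x(M_\mu x+q)}{\mu}-e\Big\|\le\tau\Big\}.$$

Let $x\in\mathcal N(\tau,\mu)$, $s=M_\mu x+q>0$, and $w=xs/\mu$. The predictor follows the weighted path $\tilde x(z)$ defined by
$$\tilde x(M_z\tilde x+q)=zw,\qquad \tilde x(\mu)=x. \tag{3.1}$$
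Substitute $z=(1-t)\mu$. Let $x^{(j)}$, $s^{(j)}$, and $y^{(j)}$ be the Taylor coefficients at $t=0$ of $\tilde x$, $M_z\tilde x+q$, and $y(t)=\log(\tilde x/x)$, respectively. Then $x^{(0)}=x$, $s^{(0)}=s$, and for $j\ge1$,
$$\begin{aligned}
-M_\mu x^{(j)}+s^{(j)}&=-\eta\mu\,x^{(j-1)},\\
s\,x^{(j)}+x\,s^{(j)}&=\begin{cases}-xs,&j=1,\\ -\sum_{l=1}^{j-1}x^{(l)}s^{(j-l)},&j\ge2,\end{cases}\\
x\,y^{(j)}&=x^{(j)}-\frac1j\sum_{l=1}^{j-1}l\,y^{(l)}x^{(j-l)}.
\end{aligned} \tag{3.2}$$
The first two equations form a Newton system whose nonsingular coefficient matrix does not depend on $j$. The predicted point of order $m$ with step length $\theta$ is
$$\hat x=x\exp\Big(\sum_{j=1}^m\theta^jy^{(j)}\Big)>0. \tag{3.3}$$

The corrector at a point $\hat x>0$ with target $\nu>0$ is
$$d=G(\hat x,\nu)\Big(e-\frac{\hat x(M_\nu\hat x+q)}{\nu}\Big),\qquad x^+=\hat x(e+d). \tag{3.4}$$
This is the Newton step at the exactly centered, possibly infeasible pair $(\hat x,\nu e/\hat x)$. At such a pair, all the algebraically equivalent transformations considered in [7] give the same direction.

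## 4. The PC IPA.

We use the parameters
$$\omega=5n(1+4\kappa),\quad H=\omega^{12},\quad r=\frac1{256H},\quad \tau=64r^2,\quad m=\Big\lceil\log_2\frac Hr\Big\rceil. \tag{4.1}$$
Thus $\omega\ge10$ and $m=O(\log\omega)=O(\log(n+\kappa))$. The constants have not been optimized.

---

**Algorithm 4.1.** PC IPA with a predictor of logarithmic order.

*The data $M,q,\kappa,\eta$, values $0<\bar\mu<\mu^0$, and a point $x^0\in\mathcal N(\tau,\mu^0)$ are given.*

**begin**

&emsp;$x:=x^0$; $\mu:=\mu^0$; $\theta:=1/16$;

&emsp;**while** $\mu>\bar\mu$ **and** $\eta\|x\|^2\le\omega$ **do begin**

&emsp;&emsp;(predictor step) set $\nu:=(1-\theta)\mu$ and compute $\hat x$ from (3.2) and (3.3);

&emsp;&emsp;(corrector step) compute $d$ and $x^+$ from (3.4);

&emsp;&emsp;**if** $\|d\|^2\le\tau$ **then** (accept) $x:=x^+$; $\mu:=\nu$; $\theta:=\min\{2\theta,1/16\}$;

&emsp;&emsp;**else** (reject) $\theta:=\theta/2$;

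&emsp;**end**

&emsp;**return** $x$ and $s=M_\mu x+q$;

**end.**

---

Every pass through the loop counts as an iteration, whether it is accepted or rejected. It takes two matrix factorizations, $O(mn^2+m^2n)$ further arithmetic operations, and $n$ exponentials.

## 5. Analysis of the PC IPA.

### 5.1. The corrector step.

The first identity below is also used in [17].

LEMMA 5.1. *In (3.4) we have $x^+(M_\nu x^++q)=\nu(e-d^2)$. Moreover, if $x(\nu)=\hat x(e+\alpha)$, then*
$$d=\alpha-G(\hat x,\nu)\frac{\alpha^2}{e+\alpha}.$$

*Proof.* Write $W=W(\hat x,\nu)$. By (3.4),
$$\frac{\hat x(M_\nu x^++q)}{\nu}=(e-Wd)+(W-I)d=e-d.$$
Multiplying by $e+d$ gives the first claim. Substituting $q=\nu e/x(\nu)-M_\nu x(\nu)$ in (3.4) gives
$$Wd=e+(W-I)\alpha-\frac{e}{e+\alpha}=W\alpha-\frac{\alpha^2}{e+\alpha}.\qquad∎$$

Consequently, Algorithm 4.1 maintains $x\in\mathcal N(\tau,\mu)$.

The small value of $\tau$ does not restrict the starting point much. Apply (3.4) with $\nu=\mu$ to a point with proximity $\delta=\|xs/\mu-e\|\le1/(2+4\kappa)$. By Lemmas 2.2 and 5.1, the new point is positive and has proximity at most $\|d\|^2\le(1+2\kappa)\delta^2$. Hence $O(\log\log\omega)$ corrector steps lead from $\mathcal N(1/(2+4\kappa),\mu)$ to $\mathcal N(\tau,\mu)$.

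### 5.2. Technical lemmas.

We write $\mathbb D(\mu,\rho)=\{z\in\mathbb C:|z-\mu|<\rho\}$.

LEMMA 5.2. *Let $(x,z)$ be a complex solution of (2.2) with $\|G(x,z)\|\le H$, and let $\|w-e\|\le\tau$. There is a unique $u$ with $\|u\|\le r$ such that $\tilde x=x(e+u)$ satisfies $\tilde x(M_z\tilde x+q)=zw$. This $u$ is real if $x,z,w$ are real. If $x$ depends holomorphically on $z$ in a domain where the hypotheses hold, then so does $u$.*

*Proof.* The equation for $\tilde x$ reads $(e+u)(e+(W-I)u)=w$, or equivalently
$$u=G\,\frac{w-e+u^2}{e+u}.$$
On the ball $\|u\|\le r$, the right-hand side has norm at most $2H(\tau+r^2)=130Hr^2\le r$. The derivative of the $i$th coordinate of the fraction is $(2u_i+u_i^2-(w_i-1))/(1+u_i)^2$, whose modulus is at most $3r$. So the right-hand side is a contraction with constant $3Hr<1$. Its iterates from $u=0$ converge uniformly, which proves all the assertions. ∎

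Apply the lemma at $(x(\mu),\mu)$, with the weight $w$ of the current iterate $x$. By the uniqueness stated in subsection 2.1,
$$x=x(\mu)(e+u),\qquad\|u\|\le r. \tag{5.1}$$
The loop condition therefore gives, at the start of every iteration,
$$\eta\|x(\mu)\|^2\le2\omega. \tag{5.2}$$

LEMMA 5.3. *Let $x=x(\mu)$ and $W=W(x,\mu)$. For complex $u,\zeta$ with $|u|\le e/10$ and $|\zeta|\le1/10$, put $U=\operatorname{diag}(u)$ and*
$$E=(1+\zeta)(I+U)^{-2}-I+\eta\zeta X^2.$$

(i) *We have $|E_{ii}|\le3|u_i|+(2+\eta x_i^2)|\zeta|$. If $W+E$ is nonsingular, then*
$$G\big(x(e+u),\mu(1+\zeta)\big)=(1+\zeta)(I+U)^{-1}(W+E)^{-1}(I+U)^{-1}. \tag{5.3}$$

(ii) *Let $0<a\le1/10$ and $0<b\le e/10$. Suppose that, whenever $|u|\le b$ and $|\zeta|\le a$, the matrix $W+E$ is nonsingular and $2a\,|g(x(e+u),\mu(1+\zeta))|\le b$. Then the path extends holomorphically to $\mathbb D(\mu,a\mu)$, and $|x(z)/x-e|\le b$ there.*

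*Proof.* (i) The estimate follows from $|\zeta-2u_i-u_i^2|/|1+u_i|^2\le2|\zeta|+3|u_i|$. Since $M_{\mu(1+\zeta)}=M_\mu+\eta\mu\zeta I$, we have
$$W\big(x(e+u),\mu(1+\zeta)\big)=(1+\zeta)^{-1}(I+U)(W+E)(I+U).$$

(ii) In these variables (2.3) becomes $du/d\zeta=(e+u)g/(1+\zeta)$, with $u(0)=0$. The right-hand side is holomorphic near the closed polydisc $|u|\le b$, $|\zeta|\le a$, and is bounded there by $b/a$ coordinatewise. Picard iteration gives a holomorphic solution on $|\zeta|<a$ with $|u|\le b$. ∎

### 5.3. The predictor step.

Call an iteration with parameters $(\mu,\theta)$ *regular* if the path extends holomorphically to $\mathbb D(\mu,2\theta\mu)$ and, on this disc, $W(x(z),z)$ is nonsingular and
$$\|G(x(z),z)\|\le H,\qquad\|g(x(z),z)\|\le H.$$

LEMMA 5.4. *Every regular iteration is accepted.*

*Proof.* The extended path satisfies (2.2) by the identity theorem. By Lemma 5.2 and (5.1), the weighted path (3.1) extends to the same disc as $\tilde x(z)=x(z)(e+u(z))$, with $\|u(z)\|\le r$. For $|t|<2\theta\le1/8$ and $z=(1-t)\mu$, equation (2.3) gives
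$$y(t)=\int_\mu^z g(x(z'),z')\frac{dz'}{z'}+\log(e+u(z))-\log(e+u(\mu)).$$
Thus $\|y(t)\|\le H/7+4r\le H$. Cauchy's estimate yields $\|y^{(j)}\|\le H(2\theta)^{-j}$. Hence the remainder $\xi=\sum_{j>m}\theta^jy^{(j)}$ satisfies $\|\xi\|\le2^{-m}H\le r$.

We have $x(\nu)(e+u(\nu))=\hat x\exp(\xi)$. So $x(\nu)=\hat x(e+\alpha)$, where
$$\alpha=\frac{\exp(\xi)-e-u(\nu)}{e+u(\nu)},\qquad\|\alpha\|\le\frac{3r}{1-r}\le4r.$$
Lemmas 2.2 and 5.1 now give $\|d\|\le4r+2H(4r)^2\le8r=\sqrt\tau$. ∎

LEMMA 5.5. *Every iteration with $2\theta\le\omega^{-4}$ is regular. Consequently, $\theta>\omega^{-4}/4$ throughout, the algorithm terminates, and rejections occur for at most $4\log_2\omega$ different values of $\theta$.*

*Proof.* Use Lemma 5.3 with $a=\omega^{-4}$ and $b=e/(2\omega)$. By (5.2),
$$\|E\|\le\frac3{2\omega}+\frac{2+2\omega}{\omega^4}\le\frac2\omega.$$
Lemma 2.2 gives $\|W^{-1}\|\le\omega/5$. So $W+E$ is nonsingular and $\|(W+E)^{-1}\|\le\omega/3$. By (5.3), on the whole polydisc,
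$$\|G\|\le\frac\omega2,\qquad\|g\|\le\frac\omega2\big(\sqrt n+1.21\cdot2\omega\big)\le\frac32\omega^2.$$
Both bounds are below $H$, and $2a\|g\|\le3\omega^{-2}\le1/(2\omega)$. This proves regularity. The other claims follow from Lemma 5.4, since $\theta$ is a power of two, is at most $1/16$, and decreases only at rejections. ∎

### 5.4. The central curve.

We now treat all $\sigma\in\mathcal S$ together. Let $V$ be the set of complex solutions $(x,z)$ of (2.2) with $z\ne0$. By Lemma 2.2, near each point $(x^\sigma(\mu),\mu)$ the set $V$ is a smooth curve with local coordinate $z$.

Take the irreducible components of $V$ that contain such points. Let $\mathcal C$ be the disjoint union of the normalizations of their projective closures. Then $\mathcal C$ is a finite union of compact Riemann surfaces on which $z,x_1,\dots,x_n$ are meromorphic. Outside a finite set, the map $p\mapsto(x(p),z(p))$ is injective. On no component is $z$ constant or $\det W$ identically zero.

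By Lemma 2.4, the map $z$ has total degree $B$. Each path lifts to a continuous map $p_\sigma:(0,\infty)\to\mathcal C$, and the fiber of $z$ over any $\mu>0$ consists of the $B$ distinct points $p_\sigma(\mu)$.

For $p\in\mathcal C$, let $k_p$ be the local degree of $z$ at $p$. The point $p$ is *ramified* if $k_p\ge2$. Let $N_p\ge0$ be the largest pole order of $x_1,\dots,x_n$ at $p$, and put $N=\sum_pN_p$.

A nonzero meromorphic function on a compact Riemann surface has as many zeros as poles. This gives the following counting rule.

> **(Z)** A polynomial of degree at most $i$ in $x$ and at most $j$ in $z$ has at most $iN+jB$ zeros, counted with multiplicity, on those components of $\mathcal C$ where it does not vanish identically.

Put $\chi=1$ if $\eta=0$, and $\chi=n$ if $\eta>0$.

LEMMA 5.6. *We have $N\le\chi B$.*

*Proof.* First let $\eta>0$. A generic linear form $c^Tx$ has $N$ poles on $\mathcal C$. It therefore takes a generic value $c_0$ at $N$ distinct points, at which $x$ is finite, $z\notin\{0,\infty\}$, and $W$ is nonsingular. These points give $N$ isolated solutions of (2.2) together with $c^Tx=c_0$. The system has $n$ equations of bidegree $(2,1)$ in $(x,z)$ and one of bidegree $(1,0)$. By the multihomogeneous Bézout theorem [19], its number of isolated solutions is at most the coefficient of $t_1^nt_2$ in $(2t_1+t_2)^nt_1$. Hence $N\le n2^{n-1}\le nB$.

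Now let $\eta=0$. Lemma 2.3 with $\nu=1$ gives $\|x^\sigma(\mu)\|=O(1+\mu)$ for every $\sigma\in\mathcal S$. Since $z$ is an open map, every point of $\mathcal C$ over $0$ or $\infty$ is a limit of points $p_\sigma(\mu)$. Thus $N_p=0$ over $0$, and $N_p\le k_p$ over $\infty$. The local degrees over $\infty$ add up to $B$. It remains to exclude a pole at a point $p$ with $z_0=z(p)\in\mathbb C\setminus\{0\}$.

Suppose that $k=N_p\ge1$. Expand $x$ and $s=Mx+q$ in a local coordinate $t$ at $p$. Let $u\ne0$ and $v$ be the coefficients of $t^{-k}$ and $t^k$ in $x$. The corresponding coefficients of $s$ are $Mu$ and $Mv$. From $x_is_i=z$ we obtain
$$\begin{aligned}
u_i\ne0&\ \Longrightarrow\ (Mu)_i=0\ \text{ and }\ (Mv)_i=z_0/u_i,\\
(Mu)_i\ne0&\ \Longrightarrow\ u_i=0\ \text{ and }\ v_i=z_0/(Mu)_i.
\end{aligned}$$
Choose $c\in\mathbb C$ with $\bar u:=\operatorname{Re}(cu)\ne0$, and put $\bar v:=\operatorname{Re}(v/(cz_0))$. Then $\bar u(M\bar u)=0$.

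Consider $h=\bar u(M\bar v)+\bar v(M\bar u)$. Each coordinate of $h$ is zero or has the form $\operatorname{Re}(\beta)\operatorname{Re}(1/\beta)=(\operatorname{Re}\beta)^2/|\beta|^2$, where $\beta=cu_i$ or $\beta=c(Mu)_i$. So $h\ge0$, and $h_i>0$ whenever $\bar u_i\ne0$. For real $T$,
$$(\bar v-T\bar u)\,\big(M(\bar v-T\bar u)\big)=\bar v(M\bar v)-Th.$$
As $T\to+\infty$, the positive coordinates stay bounded while the sum tends to $-\infty$. This contradicts (2.1). (This last step also appears in [12, Theorem 1.4].) ∎

LEMMA 5.7. *The sum of $k_p$ over the ramified points with finite $z(p)$ is at most $2n(N+B)$.*

*Proof.* Choose $c$ generically, so that $\ell=1+c^Tx$ vanishes identically on no component and $\operatorname{ord}_p\ell=-N_p$ at every ramified point. Then $v=x/\ell$ is holomorphic at all ramified points. Its pole order at any point $p$ is at most $N_p+\operatorname{ord}_p\ell$, and these nonnegative numbers add up to $N$. Hence (Z) also holds for polynomials in $(v,z)$.

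Since $1/\ell=1-c^Tv$, equation (2.2) becomes
$$F(v,z):=v\big(M_zv+(1-c^Tv)q\big)-z(1-c^Tv)^2e=0.$$
The polynomial $J=\det\partial_vF$ has degree at most $n$ in $v$ and at most $n$ in $z$. It is nonzero at the points $p_\sigma(\mu)$ where $\ell\ne0$, so it vanishes identically on no component. By (Z), it has at most $n(N+B)$ zeros.

Let $p$ be ramified with $z(p)$ finite. Then $J(p)=0$. Otherwise the implicit function theorem would make $v$ a function of $z$ near $p$, contradicting the injectivity of $(x,z)$ outside a finite set. Differentiating $F=0$ gives
$$J\,\frac{dv}{dz}=-\operatorname{adj}(\partial_vF)\,\partial_zF,$$
which is holomorphic at $p$. Therefore
$$\frac{d(J^2)}{dz}=2J\,\partial_zJ+2(\nabla_vJ)^TJ\frac{dv}{dz}$$
is holomorphic at $p$ as well. Its order there is $2\operatorname{ord}_pJ-k_p$. Hence $k_p\le2\operatorname{ord}_pJ$, and summing proves the lemma. ∎

Avoiding ramification and poles lets us continue a path, but regularity also requires bounds on $G$ and $g$. These will come from Schottky's theorem. Treating each entry separately would cost a factor $n^2$, so we use signed sums of the entries.

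List the entries of $G$ and $g$ in a vector $Q$ of length $n^2+n$. For $\lambda\in\{-1,1\}^{n^2+n}$, the function $f_\lambda=\lambda^TQ$ is meromorphic on $\mathcal C$. Let $\mathcal Z_\lambda$ be the finite set of points $p$ with $z(p)\in\mathbb C\setminus\{0\}$ for which at least one of the following holds:

- (a) $p$ is ramified;
- (b) $x$ has a pole at $p$;
- (c) $x(p)$ is finite and $W$ is singular at $p$;
- (d) $f_\lambda(p)\in\{0,1\}$, and $f_\lambda$ is not constant on the component of $p$.

A point $p\in\mathcal Z_\lambda$ with $\operatorname{Re}z(p)>0$ is a *$\lambda$-obstacle for $\sigma$* if the vertical segment from $\operatorname{Re}z(p)$ to $z(p)$ has a continuous lift to $\mathcal C$ that starts at $p_\sigma(\operatorname{Re}z(p))$, ends at $p$, and avoids $\mathcal Z_\lambda$ before its end. The segment may be a single point.

LEMMA 5.8. *For each $\lambda$, there are at most $14\chi nB$ pairs $(\sigma,p)$ such that $p$ is a $\lambda$-obstacle for $\sigma$.*

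*Proof.* Fix $p$. Lifts belonging to different $\sigma$ start at different points. They avoid ramified points before their end, so by uniqueness of lifting they stay distinct until the end. Since $z$ is $k_p$-to-one near $p$, the point $p$ is an obstacle for at most $k_p$ sign vectors. It remains to bound $\sum_{p\in\mathcal Z_\lambda}k_p$.

The ramified points contribute at most $2n(N+B)$ by Lemma 5.7. Every other point contributes $1$, and at most $N$ points satisfy (b).

The entries of $zW$ have degree at most $2$ in $x$ and $1$ in $z$. By Cramer's rule, the three functions
$$\det(zW),\qquad f_\lambda\det(zW),\qquad(f_\lambda-1)\det(zW)$$
are polynomials of degree at most $2n$ in $x$ and $n$ in $z$. Each remaining point of $\mathcal Z_\lambda$ is a zero of one of them, on a component where that polynomial does not vanish identically. By (Z) and Lemma 5.6, the total is at most
$$2n(N+B)+N+3(2nN+nB)\le14\chi nB.\qquad∎$$

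### 5.5. Counting the rejected iterations.

We use Schottky's theorem in the form given by Ahlfors [3]: if $f$ is holomorphic in the unit disc and omits the values $0$ and $1$, then
$$\log|f(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\big(7+\max\{0,\log|f(0)|\}\big). \tag{5.4}$$

LEMMA 5.9. *Suppose that an iteration with parameters $(\mu,\theta)$ is rejected on $\mathrm{LCP}_\sigma$. Then, for at least half of all $\lambda$, there is a $\lambda$-obstacle $p$ for $\sigma$ with $|z(p)-\mu|<6\theta\mu$.*

*Proof.* Call $\lambda$ *clear* if there is no such obstacle. Note that $6\theta\le3/8$, so the disc $\mathbb D(\mu,6\theta\mu)$ lies in the right half-plane.

Let $\lambda$ be clear. We claim that $p_\sigma$ extends to a holomorphic section of $z$ over this disc that avoids $\mathcal Z_\lambda$. Let $\rho\le6\theta\mu$ be the largest radius for which such a section exists on $\mathbb D(\mu,\rho)$. It is positive because $p_\sigma(\mu)\notin\mathcal Z_\lambda$.

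Suppose that $\rho<6\theta\mu$. At each boundary point, the cluster set of the section is connected and lies in a finite fiber. So the section extends continuously to the closed disc. If no boundary value were in $\mathcal Z_\lambda$, then $z$ would be locally invertible at all of them, and $\rho$ could be increased. Hence some boundary value $p$ lies in $\mathcal Z_\lambda$. The vertical segment from $\operatorname{Re}z(p)$ to $z(p)$ lies in the open disc except for its endpoint, and the section agrees with $p_\sigma$ on the real diameter. Thus $p$ is an obstacle, a contradiction. This proves the claim.

It follows that $x^\sigma$ is holomorphic on $\mathbb D(\mu,6\theta\mu)$, with $W$ nonsingular. Along it, $f_\lambda$ is constant or omits $0$ and $1$. At the center, Lemma 2.2 gives $\sqrt n\|G\|\le\omega/5$. With (5.2) we get
$$|f_\lambda|\le n^{3/2}\|G\|+\sqrt n\|G\|(\sqrt n+2\omega)\le\omega^2$$
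at the center. Inequality (5.4) with $|\zeta|<1/3$ then yields
$$|f_\lambda|\le\exp(14)\,\omega^4\le\omega^{11}\qquad\text{on }\mathbb D(\mu,2\theta\mu).$$

Now suppose that more than half of all $\lambda$ are clear. For each index $j$ there are then two clear vectors $\lambda,\lambda'$ that differ only in coordinate $j$. The extension of $x^\sigma$ is the same for both, so $|Q_j|=|f_\lambda-f_{\lambda'}|/2\le\omega^{11}$ on $\mathbb D(\mu,2\theta\mu)$. Consequently $\|G\|,\|g\|\le n\omega^{11}\le H$ there. The iteration is regular, which contradicts Lemma 5.4. ∎

LEMMA 5.10. *Run Algorithm 4.1 on each $\mathrm{LCP}_\sigma$, $\sigma\in\mathcal S$, from any point of its neighborhood $\mathcal N(\tau,\mu^0)$. The numbers $T_\sigma$ of iterations satisfy*
$$\frac1B\sum_{\sigma\in\mathcal S}T_\sigma\le10^4\chi n\log_2\omega+16\log\frac{\mu^0}{\bar\mu}+1.$$

*Proof.* Let $R_\sigma$ be the number of rejections. Each accepted iteration with $\theta<1/16$ doubles $\theta$. Since $\theta$ starts at its largest value, there are at most $R_\sigma$ such iterations. Each accepted iteration with $\theta=1/16$ decreases $\log\mu$ by at least $1/16$. Hence
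$$T_\sigma\le2R_\sigma+16\log(\mu^0/\bar\mu)+1. \tag{5.5}$$

By Lemma 5.9 and averaging over $\lambda$, there is one $\lambda$ for which at least half of all $\sum_\sigma R_\sigma$ rejections have a $\lambda$-obstacle as in that lemma. Charge each of these rejections to a corresponding pair $(\sigma,p)$.

Fix such a pair and a value of $\theta$. The inequality $|z(p)-\mu|<6\theta\mu$ confines $\log\mu$ to an interval of length
$$\log\frac{1+6\theta}{1-6\theta}\le20\theta.$$
Between two rejections with step length $\theta$, a step of length $\theta/2$ must be accepted, and it decreases $\log\mu$ by at least $\theta/2$. So the pair is charged at most $41$ times for this $\theta$. Lemmas 5.5 and 5.8 now give
$$\sum_\sigma R_\sigma\le2\cdot14\chi nB\cdot41\cdot4\log_2\omega\le5000\,\chi nB\log_2\omega.$$
Combining this with (5.5) completes the proof. ∎

### 5.6. Complexity bounds.

THEOREM 5.11. *Let $M\in P_*(\kappa)$, $q\in\mathbb R^n$, and $0<\epsilon\le\mu^0$. Let $\eta=0$, and suppose that the set $\mathcal S$ of sign vectors with strictly feasible $\mathrm{LCP}_\sigma$ is nonempty. For each $\sigma\in\mathcal S$, let a starting point in the neighborhood $\mathcal N(1/(2+4\kappa),\mu^0)$ of $\mathrm{LCP}_\sigma$ be given.*

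*After $O(\log\log\omega)$ initial corrector steps, Algorithm 4.1 with $\bar\mu=\epsilon/(2n)$ returns a strictly feasible pair for $\mathrm{LCP}_\sigma$ with $x^Ts\le\epsilon$. The iteration numbers satisfy*
$$\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}T_\sigma=O\Big(n\log(n+\kappa)+\log\frac{\mu^0}{\epsilon}\Big),$$
*with an absolute implied constant.*

*Proof.* The initial steps were described in subsection 5.1. At termination, $x^Ts\le2n\mu\le\epsilon$. The bound is Lemma 5.10 with $\chi=1$. ∎

Averaging over orbits, we obtain the same bound in expectation, conditional on strict feasibility, for every distribution of instances with $M\in P_*(\kappa)$ that is invariant under sign changes.

The next result needs neither a starting point nor feasibility.

THEOREM 5.12. *Let $M\in P_*(\kappa)$, $q\in\mathbb R^n$, $\Lambda\ge1$, and $0<\epsilon\le1$. With $\|M\|_F$ the Frobenius norm, put*
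$$\eta=\Lambda^{-2},\qquad x^0=\Lambda e,\qquad\mu^0=\frac{1+\Lambda^2\sqrt n\|M\|_F+\Lambda\|q\|}{\tau},\qquad\bar\mu=\frac\epsilon\omega.$$
*On each $\mathrm{LCP}_\sigma$, Algorithm 4.1 ends in one of two ways.*

(i) *We have $\eta\|x\|^2>\omega$, and $\mathrm{LCP}_\sigma$ has no solution with $\|x^*\|_\infty\le\Lambda$.*

(ii) *The output satisfies $x,s>0$, $x^Ts\le\epsilon$, and $\|s-D_\sigma MD_\sigma x-D_\sigma q\|\le\epsilon$.*

*The number of iterations, averaged over all $2^n$ sign vectors, is*
$$O\Big(n^2\log(n+\kappa)+\log\frac{\Lambda(1+\|M\|_F+\|q\|)}{\epsilon}\Big).$$

*Proof.* The parameters do not depend on $\sigma$, so it suffices to check correctness for $\sigma=e$. We have
$$\frac{x^0(M_{\mu^0}x^0+q)}{\mu^0}-e=\frac{\Lambda(\Lambda Me+q)}{\mu^0},$$
and thus $x^0\in\mathcal N(\tau,\mu^0)$.

Let $(x^*,s^*)$ be a solution with $\|x^*\|_\infty\le\Lambda$. For an iterate $x$, put $u=x-x^*$. Then $Mu=s-s^*-\eta\mu x$. We have $(x_i-x_i^*)(s_i-s_i^*)\le x_is_i\le2\mu$ and $x_i(x_i-x_i^*)\ge(x_i^2-\Lambda^2)/2$. Therefore
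$$u_i(Mu)_i\le\frac\mu2(5-\eta x_i^2).$$
By (2.1), $\eta\|x\|^2\le5n(1+4\kappa)=\omega$. This justifies (i).

If the algorithm ends with $\eta\|x\|^2\le\omega$, then $\mu\le\epsilon/\omega$. So $x^Ts\le2n\mu\le\epsilon$, and the residual has norm $\eta\mu\|x\|\le\mu\sqrt\omega\le\epsilon$. The iteration bound is Lemma 5.10 with $\chi=n$. ∎

COROLLARY 5.13. *Let $M$ be sufficient, and let $(M,q)$ be integer data of total bit size $L$. Algorithm 4.1, followed by one linear program, finds an exact solution of $\mathrm{LCP}_\sigma$ or shows that there is none. The number of iterations of Algorithm 4.1, averaged over all $\sigma$, is $O(n^2L)$.*

*Proof.* By [12, Theorem 1.2] we may take $\kappa=2^{O(L)}$. A solvable LCP has a solution at a vertex of its feasible region, so a suitable $\Lambda=2^{O(L)}$ makes outcome (i) prove unsolvability.

In outcome (ii), replace the smaller of $x_i,s_i$ by zero for each $i$. The resulting pair violates the linear equations by at most $2^{O(L)}\sqrt\epsilon$. Minimize the $\ell_\infty$-violation over all nonnegative pairs with these prescribed zeros. This is a linear program of size $O(L)$, so its optimal value is zero or at least $2^{-O(L)}$. For a suitable $\epsilon=2^{-O(L)}$ the value must be zero, and an optimal pair solves $\mathrm{LCP}_\sigma$. ∎

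## 6. Results for special families of LCPs.

### 6.1. Sufficient $Z$-matrices and Csizmadia's matrix.

An average bound does not cover the particular instances tested in [7]. Their matrix is a *$Z$-matrix*: its off-diagonal entries are nonpositive. Such LCPs can be solved in polynomial time by pivoting [5]. We show that their central paths can also be followed quickly, without rescaling.

In this subsection $\eta=0$, $M\in P_*(\kappa)$ is a $Z$-matrix, and (LCP) is strictly feasible. Put
$$\gamma(\mu)=n+\|g(x(\mu),\mu)\|_1.$$

LEMMA 6.1. *We have $g(x(\mu),\mu)>0$. Every iteration with $\theta\le1/(80\gamma(\mu))$ is regular. Moreover, for all $\mu,\nu>0$,*
$$\Big|\frac\nu\mu-1\Big|<\frac1{40\gamma(\mu)}\quad\Longrightarrow\quad\gamma(\nu)\le2\gamma(\mu). \tag{6.1}$$

*Proof.* Write $W,G,g$ for the values at $(x(\mu),\mu)$, and $e_j$ for the $j$th unit vector. For $t>-1$, the matrix $W+te_je_j^T$ is both a $Z$-matrix and a $P$-matrix. Its inverse is therefore nonnegative [6]:
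$$G-\frac{t\,Ge_je_j^TG}{1+tG_{jj}}\ge0,\qquad\text{where }\ 1+tG_{jj}=\frac{\det(W+te_je_j^T)}{\det W}>0.$$
Taking $t=0$ gives $G\ge0$, and so $g=Ge>0$. Letting $t\to-1$ gives $G_{jj}\le1$. Letting $t\to\infty$ gives the well-known path-product inequality $G_{ij}G_{jk}\le G_{jj}G_{ik}$. Hence, entrywise,
$$G\,|E|\,G\le\Big(\sum_j|E_{jj}|\Big)G\qquad\text{for every diagonal }E. \tag{6.2}$$

Apply Lemma 5.3 with $a=1/(40\gamma(\mu))$ and $b=4ag\le e/10$. Then
$$\sum_j|E_{jj}|\le12a\|g\|_1+2na\le\frac3{10}.$$
By (6.2), the series $\sum_{k\ge0}(-GE)^kG$ converges to $(W+E)^{-1}$, and $|(W+E)^{-1}|\le\frac{10}7G$. Formula (5.3) now gives, on the whole polydisc,
$$|G(x(e+u),\mu(1+\zeta))|\le2G,\qquad|g(x(e+u),\mu(1+\zeta))|\le2g.$$
So Lemma 5.3(ii) applies, and these bounds hold along the path on $\mathbb D(\mu,a\mu)$. This proves (6.1). Regularity follows because $2\|G\|$ and $2\|g\|$ are at most $H$ by Lemma 2.2. ∎

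THEOREM 6.2. *Let $M\in P_*(\kappa)$ be a $Z$-matrix, $\eta=0$, $x^0\in\mathcal N(\tau,\mu^0)$, and $0<\epsilon\le\mu^0$. Algorithm 4.1 with $\bar\mu=\epsilon/(2n)$ reaches $x^Ts\le\epsilon$ in*
$$O\Big(n\log\frac{(n+\kappa)\mu^0}{\epsilon}\Big)$$
*iterations. For Csizmadia's matrix of order $n\ge4$, with $q=e-Me$, $x^0=e$, $\mu^0=1$, and $\kappa=4^n$, it needs $O(n\log(n/\epsilon))$ iterations.*

*Proof.* We first show that
$$\theta\ge\frac1{160\gamma(\mu)} \tag{6.3}$$
throughout. This holds whenever $\theta=1/16$. By Lemmas 5.4 and 6.1, it holds after every rejection.

Consider an accepted step from $\mu$ to $\nu$ that doubles $\theta$. If $\gamma(\mu)\le2\gamma(\nu)$, then (6.3) is preserved. Otherwise (6.1), with $\mu$ and $\nu$ exchanged, gives $2\theta\ge\mu/\nu-1\ge1/(40\gamma(\nu))$. So (6.3) is preserved in this case too.

Let
$$\Psi(\mu)=n\log\mu+\sum_i\log x_i(\mu).$$
By (2.3) and $g>0$, we have $\mu\Psi'(\mu)=\gamma(\mu)$. Put $\theta_0=1/(160\gamma(\mu))$. For $(1-\theta_0)\mu\le\nu\le\mu$ we have $\gamma(\nu)\ge\gamma(\mu)/2$. Indeed, otherwise (6.1) would give $2\theta_0\ge\mu/\nu-1\ge1/(40\gamma(\nu))>8\theta_0$.

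By (6.3), each accepted step therefore decreases $\Psi$ by at least $\theta_0\gamma(\mu)/2=1/320$. The number of accepted steps is at most $1+320(\Psi(\mu^0)-\Psi(\bar\mu))$. By Lemma 5.5, the number of rejections exceeds the number of accepted steps by at most $4\log_2\omega$. Finally, Lemma 2.3 gives
$$\Psi(\mu^0)-\Psi(\bar\mu)\le n\log\omega+2n\log(\mu^0/\bar\mu).$$
This proves the first bound.

For Csizmadia's matrix, $q_i=i-1$ and $x(1)=e$. Since $g>0$, we have $x(\mu)\le e$ for $\mu\le1$. Hence $(Mx(\mu)+q)_i\le1+q_i\le n$, and $x_i(\mu)\ge\mu/n$. It follows that
$$\Psi(1)-\Psi(\bar\mu)\le n\log n+2n\log(2n/\epsilon).$$
Since $\log\omega=O(n)$, the second bound follows. ∎

### 6.2. A lower bound for methods with straight steps.

Replacing $\kappa$ by $\log\kappa$ in the bound of [7] would leave a factor $\sqrt n$, where our bounds have $n$. For methods that move along line segments, the factor $\sqrt n$ cannot be kept, either on average or for $Z$-matrices.

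PROPOSITION 6.3. *For every $n\ge2$ there are a $Z$-matrix $M\in P_*(3n^5)$ and a vector $q$ such that all $\mathrm{LCP}_\sigma$ are strictly feasible and the following holds whenever $\sigma_1=1$. Let a polygonal path in the feasible region of $\mathrm{LCP}_\sigma$ start at the central point with $\mu=1$, satisfy $x^Ts\le2n$ throughout, and end with $x^Ts\le1/4$. Then it has at least $(n+1)/2$ segments.*

*Proof.* Put $K=6n^2$ and $t_k=\frac12+\frac{k-1}{2n}$ for $1\le k\le n+1$. Define $M$ and $q$ by
$$s_1=x_1,\qquad s_k=x_k-K(x_1-t_k)\quad(2\le k\le n).$$
Then $M$ is a $Z$-matrix and a $P$-matrix. We have $u_1(Mu)_1=u_1^2$, and $u_k(Mu)_k\ge-K^2u_1^2/4$ for $k\ge2$. So (2.1) holds with $\kappa=nK^2/16\le3n^5$.

In $\mathrm{LCP}_\sigma$ with $\sigma_1=1$, we have $s_1=x_1$ and $|x_k-s_k|=K|x_1-t_k|$. Along the polygonal path, $\min\{x_k,s_k\}\le\sqrt{2n}$. Thus
$$K|x_1-t_k|\le x_k+s_k\le K|x_1-t_k|+2\sqrt{2n}.$$
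Suppose that $x_1$ takes the values $t_{k-1},t_k,t_{k+1}$ on one segment. The affine function $x_k+s_k$ is then at least $3n$ at the two outer points and at most $2\sqrt{2n}<3n$ at their midpoint. This is impossible.

The coordinate $x_1$ moves from $1$ to at most $1/2$, so it takes all $n+1$ values $t_k$. It takes at most two of them on each segment. ∎

Algorithm 4.1 takes curved steps, so the proposition is not a lower bound for that algorithm.

## 7. Conclusions and future research.

We proved that, among the sign changes of any sufficient LCP, the central path can be followed at an average cost that is polynomial in $n$, $\log(2+\kappa)$, and the logarithm of the required reduction in the gap. A large handicap therefore cannot make most of these paths exponentially hard to follow. The reason is that the degree of the central curve limits the number of obstacles, regardless of the size of the entries. For sufficient $Z$-matrices, monotonicity of the path gives the logarithmic dependence without averaging.

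Several questions remain. We do not know whether a predictor of fixed order, such as that of [7] with adaptive step lengths, has a comparable average bound. We also do not know whether the factor $n^2$ in Theorem 5.12 can be reduced to $n$. The parameters (4.1) were chosen for the proof, and a finite-precision analysis and a computational study are still to be done. Our results leave the worst-case complexity of sufficient LCPs open.
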